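# "One Telescoping Sum!" – A Short Proof of the Bias Bounds for the NATO! Estimator of the Number of Affected Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The NATO! scheme of Cohen and Landau estimates the number $r$ of nodes affected by an event from the first $N$ of their randomly timed reports. Their main theorem says that, when $1\ll N\ll r$, the relative bias of the maximum likelihood estimate is positive and approximately $1/(N-1)$. We derive this theorem from one telescoping sum and one moment of a beta distribution. In their model, with independent timers and no lost reports, we show for all $2\le N\le r$ that the relative bias lies between $1/(N-1)-1/r$ and $1/(N-1)$. Applying the midpoint and trapezoid rules to the same sum gives their explicit upper and lower bounds in a sharper form. This also repairs a gap in the original derivation.

**Index Terms**—group size estimation, feedback implosion, maximum likelihood, order statistics

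## I. INTRODUCTION

In this paper we revisit the problem of counting the nodes affected by an event when the gateway cannot afford to hear from all of them. In the NATO! scheme of Cohen and Landau [4], each of the $r$ affected nodes delays its report (RPRT) by an independent random time with a known distribution. The gateway stops the process after $N$ RPRTs. Its estimate $R$ is the greatest real root of a likelihood equation.

The main result of [4] concerns the *estimation error*, which there and here means the relative bias $(E(R)-r)/r$. Theorem 2 of [4] states that, without RPRT losses and for $1\ll N\ll r$, this error is positive and approximately $1/(N-1)$. Its quantitative form, Eq. 19 of [4], is

$$p\mu\;\le\;E(R)\;\le\;q\mu+(N-1),\qquad \mu=\frac{rN}{N-1},\tag{1}$$

where

$$p=(r-N+1)\ln\Big(1+\frac1{r-N+1}\Big),\qquad q=(r-1)\ln\Big(1+\frac1{r-1}\Big).\tag{2}$$

The derivation in [4] bounds $R$ in terms of the reciprocal of a logarithm. It expands the resulting integral into an alternating binomial sum, and evaluates that sum with the help of four propositions about polynomials.

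Our proof needs none of these steps. Let $U$ be the timer distribution function evaluated at the time of the $N$th RPRT. The likelihood takes equal values at $N/U-1$ and $N/U$, so its maximum lies between these two points. The mean of $N/U$ is exactly $\mu$. Hence $\mu-1<E(R)<\mu$ for all $2\le N\le r$, which proves the theorem. A closer look at the same unit interval gives Eq. 1 over this whole range.

Section II reviews the setting and earlier work, and Section III defines the estimator. Section IV contains the proofs and explains the gap in the original argument. Section V treats a fixed number of lost RPRTs, and Section VI concludes.

## II. APPLICATION SCENARIOS AND RELATED WORK

### A. Application scenarios

The applications proposed in [4] include detection of denial-of-service attacks, grid management, reliable multicast and event reporting in sensor networks. In all of them the gateway wants $N$ to be small, so a bias of $1/(N-1)$ is worth correcting. We leave the protocol unchanged and deal only with its analysis.

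### B. Related work for the mathematical analysis

The closest work is [4], and we know of no other derivation of Eq. 1. The ingredients of our proof come from three neighboring subjects.

In distinct-element counting, the authors of [1] use the estimator $N/U$, where $U$ is the $N$th smallest of a set of uniform hash values. The authors of [2] use the beta distribution to show that $(N-1)/U$ is unbiased. They also identify $N/U$ as an approximate solution of the likelihood equation. The comparison with $N/U$ and the calculation of its mean are therefore not new. To deduce the results of [4], one also needs explicit bounds on the distance from $N/U$ to the exact root.

In statistics, estimating a sample size from a censored sample goes back at least to [9]. As a function of the unknown size, the likelihood is proportional to that of a binomial distribution with an unknown number of trials. That problem is studied in [7] and surveyed in [3]. The classical way to maximize such a likelihood over the integers is to compare consecutive values, which here gives $\lfloor N/U\rfloor$. Our Proposition 1 is the real-variable form of that argument.

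Finally, shifting the argument by $1/2$ is a familiar way to improve logarithmic approximations of harmonic sums [6], [8]. We use this idea in Proposition 2, through the Hermite–Hadamard inequality.

Our contribution is to combine these ideas into a short proof of the precision theorem of [4], including its explicit constants. No result of [1]–[4] or [6]–[9] is assumed.

## III. THE ESTIMATION ALGORITHM OF NATO!

Let $2\le N\le r$ be integers. The $r$ affected nodes draw independent timers from a known distribution function $F$ with density $f$. Let $X_1\le\dots\le X_r$ be the sorted timers. Until Section V no RPRT is lost, so the gateway observes $X_1,\dots,X_N$.

Let $x_1,\dots,x_N$ be the observed values and let $u=F(x_N)$. With probability 1, $0<u<1$. If there are $x$ affected nodes, the first $N$ senders can be chosen in $x(x-1)\cdots(x-N+1)$ ordered ways, and all other timers must exceed $x_N$. The likelihood is therefore

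$$L(x)=x(x-1)\cdots(x-N+1)\,(1-u)^{x-N}\prod_{i=1}^N f(x_i).$$

Treating $x$ as real and setting the derivative of $\ln L$ to zero gives

$$h(x)=-\ln(1-u),\qquad\text{where}\quad h(x)=\sum_{j=0}^{N-1}\frac1{x-j}.\tag{3}$$

On $(N-1,\infty)$, the function $h$ is continuous and strictly decreasing from $\infty$ to $0$. Thus Eq. 3 has exactly one root $g(u)$ in this interval, and this is its greatest real root. The gateway computes it by the Newton-Raphson method. As in [4], the object of analysis is the exact root

$$R=g(U_N),\qquad\text{where}\quad U_i=F(X_i).$$

**Theorem 1** (Theorem 1 of [4]): The distributions of $U_1,\dots,U_r$, and hence that of $R$, do not depend on $F$.

*Proof:* Since $F$ is continuous, it maps the $r$ timers to independent uniform variables on $(0,1)$. Since $F$ is non-decreasing, $U_i$ is the $i$th smallest of these variables. ∎

The $i$th smallest of $r$ independent uniform variables has the density $\frac{r!}{(i-1)!\,(r-i)!}u^{i-1}(1-u)^{r-i}$ on $(0,1)$ [5]. The beta integral $\int_0^1u^a(1-u)^b\,du=a!\,b!/(a+b+1)!$ then gives, for $2\le i\le r$,

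$$E\Big(\frac1{U_i}\Big)=\frac r{i-1},\qquad E(U_i)=\frac i{r+1}.\tag{4}$$

In particular, $E(N/U_N)=\mu$.

## IV. PRECISION ANALYSIS AND ERROR CANCELLATION

In this section we first prove the precision theorem and use it to cancel the error. We then obtain the particular constants of Eq. 1.

**Proposition 1:** For every $0<u<1$,

$$\frac Nu-1<g(u)<\frac Nu.$$

*Proof:* Let $w=N/u$, so that $w-1>N-1$. Then

$$\int_{w-1}^{w}h(x)\,dx=\sum_{j=0}^{N-1}\ln\frac{w-j}{w-j-1}=\ln\frac{w}{w-N}=-\ln(1-u)=h(g(u)).\tag{5}$$

Since $h$ is strictly decreasing, the integral lies strictly between $h(w)$ and $h(w-1)$. Hence $w-1<g(u)<w$. ∎

Eq. 5 is the logarithmic form of the equality $L(w-1)=L(w)$ mentioned in Section I.

**Theorem 2:** For all $2\le N\le r$, without RPRT losses,

$$0<\frac1{N-1}-\frac1r<\frac{E(R)-r}{r}<\frac1{N-1}.\tag{6}$$

*Proof:* Put $u=U_N$ in Proposition 1 and take expectations. By Eq. 4, $\mu-1<E(R)<\mu$. Now subtract $r$ and divide by $r$. The leftmost inequality holds because $r>N-1$. ∎

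The error is thus positive, and its ratio to $1/(N-1)$ lies between $1-(N-1)/r$ and $1$. This proves Theorem 2 of [4], and shows that the assumption $N\gg1$ can be dropped. It also justifies the error cancellation rule of [4], which multiplies $R$ by $(N-1)/N$: the mean of the corrected estimate lies between $r-1$ and $r$.

To obtain Eq. 1, we estimate the terms of Eq. 5 more closely. The function $1/t$ is strictly convex. For $y>0$, its integral over $[y,y+1]$ therefore lies strictly between the midpoint and trapezoid approximations:

$$\frac1{y+1/2}<\ln\Big(1+\frac1y\Big)<\frac12\Big(\frac1y+\frac1{y+1}\Big)=\frac1{y+\frac{y}{2y+1}}.\tag{7}$$

Multiplying by $y$ and subtracting from 1 gives the equivalent form

$$\frac1{2y+2}<1-y\ln\Big(1+\frac1y\Big)<\frac1{2y+1}.\tag{8}$$

**Proposition 2:** For every $0<u<1$,

$$\frac Nu-\frac{1+u}2<g(u)<\frac Nu-\frac12.$$

*Proof:* Let $w=N/u$. The $j$th term of the sum in Eq. 5 is $\ln(1+1/y)$ with $y=w-j-1$. Since $w-N\le y\le w-1$, we have

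$$\frac y{2y+1}>\frac{w-N}{2w}=\frac{1-u}2.$$

Hence, by Eq. 7,

$$\frac1{w-\frac12-j}<\ln\frac{w-j}{w-j-1}<\frac1{w-\frac{1+u}2-j}.$$

Summing over $j$ gives $h(w-\frac12)<h(g(u))<h(w-\frac{1+u}2)$. All three arguments lie in $(N-1,\infty)$, where $h$ is decreasing. ∎

**Theorem 3:** For all $2\le N\le r$, without RPRT losses, and with $p$ and $q$ as in Eq. 2,

$$p\mu\;<\;\mu-\frac12\Big(1+\frac N{r+1}\Big)\;<\;E(R)\;<\;\mu-\frac12\;<\;q\mu+(N-1).\tag{9}$$

In particular, Eq. 1 holds.

*Proof:* The two inner inequalities follow from Proposition 2 and Eq. 4 by taking expectations.

For the last inequality, use Eq. 8 with $y=r-1$, together with $\mu\le2r$:

$$(1-q)\mu<\frac{2r}{2r-1}\le\frac43<N-\frac12.$$

For the first, Eq. 8 with $y=r-N+1$ gives $(1-p)\mu>\frac{\mu}{2(r-N+2)}$. This is at least $\frac12\big(1+\frac N{r+1}\big)$, because the inequality of arithmetic and geometric means gives

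$$\mu-(r-N+2)\Big(1+\frac N{r+1}\Big)=\frac r{N-1}+\frac{N(N-1)}{r+1}-2\;\ge\;2\sqrt{\frac{rN}{r+1}}-2\;\ge\;0.\qquad∎$$

The interval in Eq. 1 has length at least $N-1$. The inner interval in Eq. 9 has length $N/(2r+2)<1/2$.

**Notes** (not needed for the proofs above):

1) The restriction $N\ge2$ is necessary, as observed in [4]. Proposition 1 also holds for $N=1$, and $E(1/U_1)=\infty$, so in that case $E(R)=\infty$.

2) The lower bound in [4] starts from $R\ge N/Y$, where $Y=-\ln(1-U_N)$, and goes on to claim that $E(N/Y)\ge p\mu$. The step from Eq. 15 to Eq. 16 there replaces a factor in every term of a sum by its lower bound $p$, although the terms alternate in sign. The claim is in fact false whenever $3\le N\le r$. To see this, put $y=1/U_N-1$ in Eq. 7 to get $1/Y<1/U_N-1/2$. Let $s=r-N+1$, so that $(N-1)(2s+1)-2r=2s(N-2)-(N-1)\ge0$. With Eqs. 4 and 8, this gives

$$E\Big(\frac NY\Big)<\mu-\frac N2\le\mu-\frac{\mu}{2s+1}<p\mu.$$

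Thus the bound $R\ge N/Y$ is too weak to give Eq. 1 for $N\ge3$. Theorem 3 shows that Eq. 1 is nevertheless correct.

## V. THE EFFECT OF RPRT LOSS

In the loss model of [4], a fixed number $S$ of RPRTs go missing, and the gateway mistakes $X_{N+S}$ for $X_N$. Its estimate becomes $R_S=g(U_{N+S})$. Proposition 1 holds for every $u$, so it applies unchanged.

**Theorem 4:** For fixed integers $N\ge2$ and $S\ge0$ with $N+S\le r$,

$$-\frac{S-1}{N+S-1}-\frac1r<\frac{E(R_S)-r}{r}<-\frac{S-1}{N+S-1}.\tag{10}$$

*Proof:* By Eq. 4, $E(N/U_{N+S})=rN/(N+S-1)$. By Proposition 1, $E(R_S)$ is smaller than this value by an amount strictly between 0 and 1. Subtract $r$ and divide by $r$. ∎

We use Eq. 10 in place of the bounds in Eq. 22 of [4], which we do not claim. It proves the approximation $-(S-1)/(N+S-1)$ stated in Eq. 23 there, with a remainder smaller than $1/r$. In particular, when $S=1$ the bias is less than one node in absolute value.

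## VI. CONCLUSIONS AND FUTURE WORK

A telescoping sum places the NATO! estimate between $N/U_N-1$ and $N/U_N$. For $2\le N\le r$ and no losses, taking expectations proves that the estimation error is positive and within $1/r$ of $1/(N-1)$. The midpoint and trapezoid rules then give the explicit bounds of Cohen and Landau in a sharper form.

These results concern the mean of the estimate, and they do not say that a single run is accurate to within one node. The loss analysis also assumes that $S$ is fixed. Since Propositions 1 and 2 are deterministic, they may be useful for models in which losses depend on the timers, such as collisions on a shared uplink.
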